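# Variable selection for partially linear models via sampled partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a partially linear model with $p=O\{\exp(n^a)\}$ covariates, of which $O(n^b)$ are active, and with nonzero partial correlations at least of order $n^{-d}$. The consistency theorem of Liu, Lou and Li (2018) for thresholded partial correlation requires $a+b<(1-2d)/5$. We prove that a randomized modification of their procedure is consistent when $\max(a,b)<1-2d$. No procedure is uniformly consistent when $a>1-2d$. We use their faithfulness, signal and collinearity conditions, and only for conditioning sets no larger than the active set. Ellipticity is replaced by sub-Gaussian partial residuals. We add one condition, an explicit bound on the variation of the conditional means. No lower bound on eigenvalues is needed. The procedure makes polynomially many tests, but it does not run in polynomial time.

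*AMS subject classification:* 62J05

*Keywords:* Model selection consistency; Partial faithfulness; Sample complexity; Ultrahigh dimension

## 1. Introduction

Suppose that $n$ independent copies of $(u,\mathbf x,y)$ are observed, where $u$ and $y$ are scalars and $\mathbf x=(x_1,\dots,x_p)^\top$. In the partially linear model (PLM),

$$y=g(u)+\mathbf x^\top\boldsymbol\beta+\epsilon, \tag{1}$$

with $g$ and $\boldsymbol\beta$ unknown. The goal is to recover $\mathcal A=\{j:\beta_j\neq0\}$, whose size $s\ge1$ is also unknown.

Under partial faithfulness, a covariate can be discarded once a single conditioning set makes its partial correlation with the response vanish. Let $c$ be a lower bound on the nonzero partial correlations of order at most $s$, and write

$$p=O\{\exp(n^a)\},\qquad s=O(n^b),\qquad 1/c=O(n^d). \tag{2}$$

Bühlmann et al. [2] proved consistency of this approach for normal linear models with polynomial $p$ and $b<1-2d$. Li et al. [9] treated elliptical linear models of exponential dimension. Liu et al. [10] extended the method to the PLM under the name TPC-PR. Their Theorem 1 requires $a+b<(1-2d)/5$.

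These analyses control all of roughly $p^s$ possible tests. Even with exact normal tail bounds, such an argument needs $n\gtrsim c^{-2}s\ln p$, which corresponds to $a+b<1-2d$.

The theory of best subset selection leads to the same product. It asks for $n\gtrsim(\ln p)/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest excess residual variance per missed active covariate, in units of the error variance [4,7,13,15]. Under the present assumptions $\Delta_{\min}$ can be of order $c^2/s$; see Section 4. Roy et al. [12] refine this margin condition using the metric entropy of the residualized signals. Misra et al. [11] avoid eigenvalue conditions in Gaussian graphical models. Their bound also contains $s\ln p$, and it needs a lower bound on partial correlations given all other variables. The rate $c^{-2}\ln p$ is known for Gaussian poly-forests, where conditioning sets of size one suffice [5].

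This paper replaces the product by a sum. We assume sub-Gaussian partial residuals, partial faithfulness with gap $c$, and partial correlations between covariates bounded away from $\pm1$. We show that it is then enough to have

$$n\gtrsim \frac{\ln(2/c)}{c^2}\,\{\ln\max(p,n)+s\ln^3(8s)+M\},$$

where $M$ measures the variation of the conditional means given $u$ and is zero in a linear model. If $M=O(n^\omega)$ with $\omega<1-2d$, consistency follows for $\max(a,b)<1-2d$. Thus the entire sparsity range of [2] is compatible with the optimal range of $a$.

The main new ingredient is a bound on the number of well-fitting conditioning sets that delete no covariate. It implies that a conditioning set drawn at random from a long list of well-fitting models is likely to delete one. Polynomially many tests therefore suffice.

Section 2 states this bound and introduces the sample partial correlations. Section 3 presents the procedure and the theorems, and Section 4 gives an example. The conditions and proofs are in Section 5, and Section 6 concludes.

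## 2. Partial correlations of the partial residuals

Let $\mathbf z=(y,\mathbf x^\top)^\top$ have finite second moments, and assume that $\mathrm E(\epsilon|u)=0$ and $\mathrm E(\epsilon x_j)=0$ for every $j$. Put $\boldsymbol\mu(u)=\mathrm E(\mathbf z|u)$. The partial residuals $\mathbf z^*=(y^*,\mathbf x^{*\top})^\top=\mathbf z-\boldsymbol\mu(u)$ satisfy

$$y^*=\mathbf x^{*\top}\boldsymbol\beta+\epsilon,\qquad \mathrm E(\epsilon\,\mathbf x^*)=\mathbf 0.$$

We assume that $\mathrm{cov}(\mathbf z^*)$ is positive definite and write $\sigma^2=\mathrm E(\epsilon^2)$.

Three regularity conditions are stated in Section 5.1. Condition (C1) is a sub-Gaussian bound with constant $K_0$. Condition (C2) bounds the variation of $\boldsymbol\mu$ on a set $\mathbb U$ by $M$. Condition (C3) bounds the partial correlations between covariates by $\tau<1$. Throughout,

$$\ell=\ln\{8s/(1-\tau)\},\qquad q=\max(p,n).$$

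### 2.1. Conditioning sets under partial faithfulness

Let $\mathcal H$ be the linear span of $y^*,x_1^*,\dots,x_p^*$, with the $L_2$ inner product. Our procedure is scale invariant, so we may take $\|x_j^*\|=1$. For an index set $S$, let $Q_S$ be the projection onto the orthogonal complement of $x_S^*=\{x_j^*:j\in S\}$. Define $\sigma_j(S)=\|Q_Sx_j^*\|$ and, for $j\notin S$,

$$\rho_{j|S}=\rho(y^*,x_j^*|x_S^*)=\frac{\langle Q_Sy^*,x_j^*\rangle}{\|Q_Sy^*\|\,\sigma_j(S)}.$$

**Definition 1.** Let $c\in(0,1)$. Model (1) is *partially faithful with gap $c$* if the following hold whenever $|S|\le s$ and $j\notin S$:

- if $j\in\mathcal A$, then $\rho_{j|S}\ne0$;
- if $\rho_{j|S}\neq0$, then $|\rho_{j|S}|\ge c$.

The first requirement follows from partial faithfulness as defined in [10]. The second is condition (B3) of that paper.

Put $h_S=Q_S(\mathbf x^{*\top}\boldsymbol\beta)$, so that $Q_Sy^*=\epsilon+h_S$. We measure the lack of fit of $S$ by

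$$\Delta(S)=\|h_S\|^2/(\sigma^2+\|h_S\|^2)\in[0,1).$$

The Cauchy–Schwarz inequality gives $\rho_{j|S}^2\le\Delta(S)$. Under Definition 1, therefore,

$$\Delta(S)\ge c^2\quad\text{if } |S|=s\text{ and }S\ne\mathcal A. \tag{3}$$

Given a pool $\mathcal P\subseteq\{1,\dots,p\}$, call $S\subseteq\mathcal P$ *idle* if $\rho_{j|S}\neq0$ for all $j\in\mathcal P\setminus S$. An idle set deletes nothing from the pool. Lemma 1 is an auxiliary geometric fact, and Lemma 2 counts the idle sets.

**Lemma 1.** *There is an absolute constant $C_1$ such that, under (C3), for every $B$ with $|B|=s$,*

$$\#\{j:\sigma_j(B)\le\exp(-C_1\ell^3)\}\le\exp(C_1\ell^3).$$

**Lemma 2.** *Assume (C3) and partial faithfulness with gap $c$. There is an absolute constant $C_2$ such that, for every pool and every $R\ge1$, the number of idle sets $S$ with $|S|=s$ and $\Delta(S)\le R^2c^2$ is at most*

$$\exp\{C_2R^2(\ln p+s\ell^3)\}.$$

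In this bound $\ln p$ is multiplied by the lack of fit $R^2$, and not by $s$.

### 2.2. Sample partial correlations from differenced data

We remove the nonparametric part by differencing, following Yatchew [16]; see [8] for a high-dimensional version. Let $K$ be the smallest integer with $3\cdot2^{-K}<c^2$, and let $N=\lfloor n/(2K+2)\rfloor$. Split the sample by index into blocks $0,\dots,K$ of $2N$ observations each, discarding any remainder.

Order the observations of block $k$ by $u$, breaking ties by index, and denote them by $\mathbf z_{(1)},\dots,\mathbf z_{(2N)}$. For $f=\boldsymbol\theta^\top\mathbf z^*\in\mathcal H$, set

$$\|f\|_k^2=\frac1{2N}\sum_{i=1}^N\{\boldsymbol\theta^\top(\mathbf z_{(2i)}-\mathbf z_{(2i-1)})\}^2.$$

Let $\mathrm{RSS}_k(S)=\min_{\mathbf w}\|y^*-\mathbf w^\top x_S^*\|_k^2$. Let $\hat\rho_{j|S}$ be the partial correlation computed with $\|\cdot\|_0$, where $0/0=0$. Both are ordinary least squares quantities for the differenced data.

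Say that block $k$ is *$\eta$-accurate* on a subspace $F\subseteq\mathcal H$ if

$$\big|\,\|f\|_k^2-\|f\|^2\big|\le\eta\|f\|^2\quad\text{for all }f\in F.$$

**Lemma 3.** *Assume (C1) and (C2). Let $F$ be spanned by at most $2s+1$ coordinates of $\mathbf z^*$, and let $\eta\in(0,1]$ satisfy $M\le N\eta^2/32$. The probability that a given block has all its $u_i$ in $\mathbb U$ but is not $\eta$-accurate on $F$ is at most*

$$4\cdot9^{2s+1}\exp(-c_0N\eta^2),$$

*where $c_0>0$ depends only on $K_0$.*

**Lemma 4.** *Assume partial faithfulness with gap $c$.*

*(i) Let $|S|\le s$ and $j\notin S$. If block $0$ is $(c/4)$-accurate on the span of $y^*,x_j^*,x_S^*$, then $|\hat\rho_{j|S}|\le c/2$ if and only if $\rho_{j|S}=0$.*

*(ii) Let $\mathcal L$ be a family of sets of size $s$ with $\mathcal A\in\mathcal L$, and let $t\in(0,1]$. Suppose that, for every $S\in\mathcal L$, block $k$ is $(\sqrt t/4)$-accurate on the span of $y^*,x^*_{S\cup\mathcal A}$. Then $\mathcal A$ satisfies*

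$$\mathrm{RSS}_k(S)\le(1+t)\min_{T\in\mathcal L}\mathrm{RSS}_k(T), \tag{4}$$

*and every $S\in\mathcal L$ that satisfies (4) has $\Delta(S)\le3t$.*

## 3. Variable selection via sampled conditioning sets

Like TPC-PR, the procedure deletes covariates by thresholding partial correlations of increasing order $m$, and it stops when only $m$ covariates remain. It differs in drawing its conditioning sets at random from a list $\mathcal L$.

Two operations shorten the list in turn. Deletions continue until the list is small relative to its lack of fit. A fresh block can then compare all the remaining models and halve the bound on their lack of fit.

**Algorithm 1** (input: the data and $c$; start with $m=1$).

1. Set $\mathcal P=\{1,\dots,p\}$, and let $\mathcal L$ consist of all its subsets of size $m$.
2. For $k=0,\dots,K$, do the following.
   - (a) If $k\ge1$, retain only those $S\in\mathcal L$ that satisfy (4) with $t=2^{-k}$.
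   - (b) Repeat $4q$ times: draw $S$ uniformly from $\mathcal L$; delete from $\mathcal P$ every $j\in\mathcal P\setminus S$ with $|\hat\rho_{j|S}|\le c/2$; remove from $\mathcal L$ the sets no longer contained in $\mathcal P$.
3. If $|\mathcal P|=m$, return $\hat{\mathcal A}=\mathcal P$. Otherwise increase $m$ by one and go to Step 1.

The list is never empty, because (a) keeps a minimizer and (b) keeps the set just drawn. As in [2,10], the threshold depends on the lower bound $c$. The procedure does not use $s$, $\tau$, $K_0$ or $M$.

**Theorem 1.** *Suppose that model (1) satisfies (C1)–(C3) of Section 5.1 and is partially faithful with gap $c$. There is a constant $C$, depending only on $K_0$, such that if*

$$n\ge C\,\frac{\ln(2/c)}{c^2}\,(\ln q+s\ell^3+M), \tag{5}$$

*then the output of Algorithm 1 satisfies*

$$\Pr(\hat{\mathcal A}\ne\mathcal A)\le\exp\left\{-\frac{nc^2}{C\ln(2/c)}\right\}+n\Pr(u\notin\mathbb U).$$

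**Corollary 1.** *Consider a sequence of models that satisfy (C1)–(C3) with $K_0$ and $\tau$ fixed and are partially faithful with gap $c$. Suppose that (2) holds, $M=O(n^\omega)$ and $n\Pr(u\notin\mathbb U)\to0$, where $a,b,d,\omega\ge0$. If*

$$\max(a,b,\omega)<1-2d,$$

*then $\Pr(\hat{\mathcal A}\ne\mathcal A)\to0$. If $d<1/4$ and $\mathrm{var}(y^*)/\sigma^2$ grows at most polynomially in $n$, the restriction on $s$ holds automatically.*

For example, when $d=1/5$, Theorem 1 of [10] requires $a+b<0.12$. Corollary 1 allows $a$ and $b$ to approach $0.6$ simultaneously.

The range of $a$ cannot be enlarged beyond its endpoint. This follows from a standard Fano argument, as in [15], which we include to check that it applies within our class of models.

**Theorem 2.** *Let $1\le s\le1/(2c^2)$ and $p>s$. There is a family of models with $|\mathcal A|=s$, partially faithful with gap $c$ and satisfying (C1)–(C3) with $K_0=2$, $\mathbb U=\mathbb R$ and $M=\tau=0$, over which every selection procedure has maximal error probability at least*

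$$1-\frac{2nc^2+\ln2}{\ln(p-s+1)}.$$

*In particular, no procedure is uniformly consistent if $c\asymp n^{-d}$ with $0<d<1/2$ and $\ln p\asymp n^a$ with $a>1-2d$.*

## 4. An example

The following normal model shows that our hypotheses do not imply the margin and eigenvalue bounds used in the literature.

Let $s\ge4$ be even. Take disjoint index sets $G_1,G_2,G_3$ of sizes $k_1=k_2=s/2$ and $k_3=s$. Let $f_1,f_2,\epsilon$ and the $\xi_j$ be independent standard normal variables, all independent of $u$. Put $f_3=f_1+f_2$, and let $\bar\xi_i$ be the mean of the $\xi_j$ over $G_i$. For $0<\delta\le s^{-4}/10$, define

$$x_j=f_i+\xi_j-\bar\xi_i\quad(j\in G_i),\qquad y=f_3+\delta f_1+\epsilon.$$

The covariates in $G_i$ average to $f_i$, so (1) holds with $g=0$ and $\mathcal A=G_1\cup G_2$.

**The gap.** Let $|S|\le s$, $m_i=|S\cap G_i|$ and $j\in G_i\setminus S$. By symmetry within $G_i$,

$$\mathrm{cov}(y,x_j|x_S)=\frac{k_i}{k_i-m_i}\,\mathrm{cov}(y,f_i|x_S).$$

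This equals $0$ for $S=\mathcal A$ and $\pm\delta/2$ for $S=G_3$.

For any other $S$, conditioning on $x_S$ amounts to observing each $f_i$ with precision $\pi_i=m_ik_i/(k_i-m_i)$, and $\pi_3\le s^2$. Put $v_i=1/(1+\pi_i)$ for $i=1,2$ and $v_3=v_1+v_2$. For the group containing $j$ we have $v_i\ge s^{-2}$, so

$$\mathrm{cov}(f_3,f_i|x_S)=v_i/(1+\pi_3v_3)\ge s^{-4}/3.$$

Hence $\mathrm{cov}(y,f_i|x_S)\ge s^{-4}/3-\sqrt2\,\delta>\delta$. Since $\mathrm{var}(y)<4$ and $\mathrm{var}(x_j)<3$, all partial correlations with $S\ne\mathcal A$ exceed $c=\delta/7$ in absolute value.

**Condition (C3).** If $\bar w_i$ denotes the mean of the coefficients $w_j$ over $G_i$, then

$$\mathrm{var}\Big(\sum_j w_jx_j\Big)=\sum_{i=1}^3\sum_{j\in G_i}(w_j-\bar w_i)^2+\frac{s^2}4\sum_{i=1}^2(\bar w_i+2\bar w_3)^2.$$

Suppose this equals $\eta^2$ and some $w_j$ is zero. Then $|\bar w_3|\le\eta$, and so all $|w_j|\le4\eta$. Because $s+2<2s$, each covariate has variance at least $1/16$ given any $s+1$ others. Partial correlations of order at most $s$ between covariates therefore satisfy $1-\rho^2>1/48$, and $|\rho|<0.99$.

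**Comparison.** Add a sufficiently small independent normal error to one covariate in $G_3$. The covariance matrix becomes positive definite, the zeros at $S=\mathcal A$ remain, and the strict inequalities persist by continuity. Independent covariates may then be appended to reach any $p\ge2s$. Theorem 1 applies with $K_0=2$, $\tau=0.99$ and $M=0$.

The set $G_3$ misses all $s$ active covariates, yet its excess residual variance is below $25c^2$. Thus $\Delta_{\min}<25c^2/s$, and the margin condition quoted in Section 1 demands $n\gtrsim c^{-2}s\ln p$. Moreover, as the added error shrinks, the smallest eigenvalue and the partial correlations with $y$ given all other covariates tend to zero. Condition (5) is unaffected.

## 5. Conditions and proofs

### 5.1. Regularity conditions and proofs of the lemmas

Let $\Theta$ be the set of vectors $\boldsymbol\theta$ with at most $2s+1$ nonzero entries and $\|\boldsymbol\theta^\top\mathbf z^*\|=1$.

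**(C1)** For every $\boldsymbol\theta\in\Theta$, $\mathrm E[\exp\{(\boldsymbol\theta^\top\mathbf z^*)^2/K_0^2\}\,|\,u]\le2$ almost surely.

**(C2)** There is a Borel set $\mathbb U\subseteq\mathbb R$ such that, for every $\boldsymbol\theta\in\Theta$ and every finite increasing sequence $(t_i)$ in $\mathbb U$,

$$\sum_i[\boldsymbol\theta^\top\{\boldsymbol\mu(t_{i+1})-\boldsymbol\mu(t_i)\}]^2\le M.$$

**(C3)** $|\rho(x_i^*,x_j^*|x_S^*)|\le\tau<1$ whenever $|S|\le s$ and $i,j\notin S$ are distinct.

Condition (C3) is (B4)(ii) of [10]. Condition (C1) follows from their (B1), (B2) and (B7). Indeed, (B7) says that $(v,\mathbf z)$ is elliptical, where $u=\psi(v)$ generates the same $\sigma$-field as $v$. The conditional law of $\mathbf z^*$ given $u$ is then centered elliptical, with scatter proportional to $\mathrm{cov}(\mathbf z^*)$ [3]. Each $\boldsymbol\theta^\top\mathbf z^*$ thus has the conditional law of $y^*/\|y^*\|$, which is uniformly sub-Gaussian by (B1) and (B2).

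Condition (C2) is not among the conditions of [10]. That paper states no smoothness assumption on $\boldsymbol\mu$, although its smoothing step relies on one. Condition (C2) permits jumps and needs no density for $u$. It holds in the following cases.

- In a linear model, $\boldsymbol\mu$ is constant and $M=0$.
- If $\mathrm E(\mathbf x|u)$ is constant and $g$ has total variation $V$, one may take $M=V^2/\sigma^2$. This is because the coefficient of $y$ in $\boldsymbol\theta\in\Theta$ is at most $1/\sigma$ in absolute value.
- Assume (B1), (B2) and (B7) with $\psi$ monotone and $v$ standardized. Suppose that the multiple correlation of $v$ with any $2s+1$ coordinates of $\mathbf z$ is at most $\varrho<1$. Then $\boldsymbol\theta^\top\boldsymbol\mu$ is affine in $v$, with squared slope at most $\varrho^2/(1-\varrho^2)$. By ellipticity $v$ is sub-Gaussian. Restricting $|v|$ to a large multiple of $\sqrt{\ln n}$ gives $M=O\{\ln n/(1-\varrho^2)\}$ and $n\Pr(u\notin\mathbb U)\to0$.

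**Proof of Lemma 1.** We use subsets of maximal volume, a device familiar from matrix approximation [6]. Put

$$H=\frac{8s}{1-\tau},\quad J=\lceil3\log_2H\rceil,\quad \gamma=\frac1{2H^J},\quad \lambda=\frac\gamma{s+1},\quad \zeta=\frac\gamma{sH},\quad D=\frac{4s^2}\zeta,$$

and let $V^*=\{j:\sigma_j(B)\le\lambda^{J+1}\}$. Both $(J+1)\ln(1/\lambda)$ and $J\ln D$ are $O(\ell^3)$. It therefore suffices to prove that $|V^*|<D^J$.

*Step 1: Stable sets.* Call $T$ *$\alpha$-stable* if $\|\sum_{i\in T}w_ix_i^*\|\ge\alpha\max_i|w_i|$ for all coefficients $w_i$.

A $\lambda^J$-stable subset of $V^*$ has at most $s$ elements. Otherwise some nontrivial combination of $s+1$ of its members is orthogonal to $x_B^*$. Its norm is at most $(s+1)\lambda^{J+1}\max|w_i|<\lambda^J\max|w_i|$, a contradiction.

Let $\mathrm{vol}(T)$ be the square root of the Gram determinant of $x_T^*$, with $\mathrm{vol}(\emptyset)=1$. For disjoint $S,V\subseteq V^*$, define

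$$\Phi(S,V)=\max_{T\subseteq V}\ \ln\frac{\mathrm{vol}(S\cup T)}{\gamma^{|T|}\,\mathrm{vol}(S)}.$$

Let $T$ be a maximizer. Comparing $T$ with $T\setminus\{i\}$ gives $\sigma_i(S\cup T\setminus\{i\})\ge\gamma$ for each $i\in T$. Hence every $f=\sum_{i\in S\cup T}w_ix_i^*$ satisfies

$$|w_i|\le\|f\|/\gamma\qquad(i\in T). \tag{6}$$

In particular $T$ is $\gamma$-stable, so $|T|\le s$. It follows that

$$\Big\|\sum_{i\in S}w_ix_i^*\Big\|\le(1+s/\gamma)\|f\|\le\|f\|/\lambda.$$

Thus, if $S$ is $\lambda^k$-stable, then $S\cup T$ is $\lambda^{k+1}$-stable. Since volumes are at most one, we also have $\Phi(\emptyset,V^*)\le s\ln(1/\gamma)$.

*Step 2: Splitting.* Let $S,V\subseteq V^*$ satisfy $|S|\le s$, $|V|\ge2$ and $\sigma_j(S)\ge H^{-J}$ for $j\in V$. For $j\in V$ put $e_j=Q_Sx_j^*/\sigma_j(S)$. Let $W=Q_S\,\mathrm{span}(x_B^*)$, which has dimension at most $s$. The distance from $e_j$ to $W$ is at most $\lambda^{J+1}H^J\le1/H$.

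Take distinct $i,j\in V$. By (C3), the Gram matrix of the projections of $e_i,e_j$ onto $W$ has smallest eigenvalue at least

$$1-\tau-2/H^2\ge(1-\tau)/2=4s/H.$$

Fix an orthonormal basis of $W$. By the Cauchy–Binet formula, some $2\times2$ minor of the coordinates of these projections has absolute value at least $4/H$. The corresponding coordinate plane therefore contains a unit vector $f$ with $\langle f,e_i\rangle=0$ and $|\langle f,e_j\rangle|\ge4/H$.

Place $\lceil\pi/\zeta\rceil$ equally spaced unit vectors in each coordinate plane. There are at most $2s^2/\zeta$ in total. The one nearest to $f$ is within $\zeta$ of it, so each ordered pair $(i,j)$ has a grid vector $f$ with

$$|\langle f,e_i\rangle|\le\zeta,\qquad|\langle f,e_j\rangle|\ge3/H.$$

A single grid vector $f$ works for at least $|V|(|V|-1)\zeta/(2s^2)\ge|V|^2/D$ ordered pairs. For this $f$, the disjoint sets

$$V_0=\{i\in V:|\langle f,e_i\rangle|\le\zeta\},\qquad V_1=\{j\in V:|\langle f,e_j\rangle|\ge3/H\}$$

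both have at least $|V|/D$ elements.

Let $T$ attain $\Phi(S,V_0)$, and let $j\in V_1$. The projection $\sum_{i\in T}w_ie_i$ of $e_j$ onto the span of $\{e_i:i\in T\}$ has norm at most one. By (6), $|w_i|\le\sigma_i(S)/\gamma\le1/\gamma$. The inner product of this projection with $f$ is thus at most $s\zeta/\gamma=1/H$ in absolute value. Consequently

$$\sigma_j(S\cup T)=\sigma_j(S)\Big\|e_j-\sum_{i\in T}w_ie_i\Big\|\ge\sigma_j(S)/H\qquad(j\in V_1). \tag{7}$$

Joining $T$ to a maximizer for $\Phi(S\cup T,V_1)$ also gives

$$\Phi(S,V)\ge\Phi(S,V_0)+\Phi(S\cup T,V_1). \tag{8}$$

*Step 3: Iteration.* Suppose that $|V^*|\ge D^J$. Start from $(S,V)=(\emptyset,V^*)$. Repeatedly replace $(S,V)$ by whichever of $(S,V_0)$ and $(S\cup T,V_1)$ has the smaller value of $\Phi$. By Step 1, (7) and (8), after $k\le J$ replacements the set $S$ is $\lambda^k$-stable and

$$|V|\ge D^{J-k},\qquad\min_{j\in V}\sigma_j(S)\ge H^{-k},\qquad\Phi(S,V)\le2^{-k}s\ln(1/\gamma).$$

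Stability gives $|S|\le s$, so Step 2 applies at every $k<J$.

At $k=J$, any $j\in V$ gives $\Phi(S,V)\ge\ln\{\sigma_j(S)/\gamma\}\ge\ln2$. Since $s\le H/8$ and $J\le4\log_2H$, we obtain

$$H^3\le2^J\le s(1+J\log_2H)\le(H/8)(1+4H^2)<H^3,$$

a contradiction. □

**Proof of Lemma 2.** Let $\mathcal T$ be the family to be counted. For $S\in\mathcal T$ put $r_S=h_S/(c\|Q_Sy^*\|)$. Then $\|r_S\|\le R$ and $r_S\perp x_S^*$. Since $S$ is idle and the gap is $c$,

$$|\langle r_S,x_j^*\rangle|\ge\sigma_j(S)\quad\text{for every $j$ in the pool}. \tag{9}$$

For a subfamily $\mathcal G\subseteq\mathcal T$, write $U(\mathcal G)$ for the union of its members. Say that $\mathcal G$ has *type $(i,l)$* if:

- there is $r_0\in\mathcal H$ with $\|r_S-r_0\|^2<i/64$ for all $S\in\mathcal G$;
- $\sigma_j(S)\le2^{-l}$ for all $S\in\mathcal G$ and $j\in U(\mathcal G)$.

Put $L=\lceil C_1\ell^3/\ln2\rceil$, $\nu=\exp(C_1\ell^3)$ and $Z=(1+32R)^s$. We claim that, for integers $i\ge0$ and $0\le l\le L$, every family of type $(i,l)$ satisfies

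$$|\mathcal G|\le(4p)^i(2Z)^{L-l}\nu^s. \tag{10}$$

We use induction on $i+L-l$. If $i=0$, the family is empty. If $l=L$, Lemma 1 applied to any $B\in\mathcal G$ gives $|U(\mathcal G)|\le\nu$, so $|\mathcal G|\le\nu^s$. In the remaining case, fix $B\in\mathcal G$ and put $\delta=2^{-l}$. For $j\in U(\mathcal G)$ let $e_j=Q_Bx_j^*/\delta$, so that $\|e_j\|\le1$.

*Step 1: Subfamilies in a smaller ball.* This step uses the radius reduction familiar from perceptron and core-set arguments [1]. For $j\in U(\mathcal G)$ and either sign, consider the sets $S$ with $\pm\langle r_S-r_0,e_j\rangle\ge1/8$. They satisfy

$$\|r_S-r_0\mp e_j/8\|^2\le\|r_S-r_0\|^2-1/64.$$

This gives at most $2p$ subfamilies of type $(i-1,l)$. Let $\mathcal G'$ consist of the members of $\mathcal G$ that lie in none of them. Then

$$|\langle r_S-r_T,Q_Bx_j^*\rangle|\le\delta/4\qquad(S,T\in\mathcal G',\ j\in U(\mathcal G)). \tag{11}$$

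*Step 2: Subfamilies at a finer scale.* On the $s$-dimensional space $\mathrm{span}(x_B^*)$, define the norm $|f|_*=\max_{j\in U(\mathcal G)}|\langle f,x_j^*\rangle|$. Let $\tilde r_S=r_S-Q_Br_S$. Because $r_S\perp x_S^*$,

$$\langle\tilde r_S,x_j^*\rangle=\langle r_S,Q_Sx_j^*\rangle-\langle r_S,Q_Bx_j^*\rangle.$$

Hence $|\tilde r_S|_*\le2R\delta$. By the usual volume comparison, a ball of radius $2R\delta$ in this norm is covered by at most $Z$ balls of radius $\delta/8$. Partition $\mathcal G'$ into at most $Z$ cells according to a ball containing $\tilde r_S$.

For $S,T$ in the same cell, $|\tilde r_S-\tilde r_T|_*\le\delta/4$. Together with (11), this gives $|\langle r_S-r_T,x_j^*\rangle|\le\delta/2$ for all $j\in U(\mathcal G)$. If $j\in T$, then $\langle r_T,x_j^*\rangle=0$, and (9) yields

$$\sigma_j(S)\le|\langle r_S,x_j^*\rangle|=|\langle r_S-r_T,x_j^*\rangle|\le\delta/2.$$

Each cell therefore has type $(i,l+1)$.

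*Step 3: Counting.* By the induction hypothesis,

$$|\mathcal G|\le2p\,(4p)^{i-1}(2Z)^{L-l}\nu^s+Z\,(4p)^i(2Z)^{L-l-1}\nu^s,$$

which is (10). The whole family $\mathcal T$ has type $(\lfloor64R^2\rfloor+1,0)$. Thus

$$\ln|\mathcal T|\le65R^2\ln(4p)+L\{\ln2+s\ln(33R)\}+C_1s\ell^3\le C_2R^2(\ln p+s\ell^3).\qquad\square$$

**Proof of Lemma 3.** We use two standard facts from [14, Sections 2.8, 4.2 and 4.4]. The first is Bernstein's inequality. If $W_1,\dots,W_N$ are independent with $\mathrm E\exp(|W_i|/B_0)\le2$, their average deviates from its mean by more than $t$ with probability at most $2\exp\{-c'N\min(t^2/B_0^2,t/B_0)\}$, where $c'>0$ is absolute. The second is that the unit sphere in dimension $r$ has a $1/4$-net of size at most $9^r$. The maximal absolute value of a quadratic form on the sphere is at most twice its maximal absolute value on this net.

Fix a unit vector $f=\boldsymbol\theta^\top\mathbf z^*\in F$ and write $f_{(i)}=\boldsymbol\theta^\top\mathbf z^*_{(i)}$. Define

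$$G(f)=\frac1{2N}\sum_{i=1}^N(f_{(2i)}-f_{(2i-1)})^2=\frac1{2N}\sum_{i=1}^{2N}f_{(i)}^2-\frac1N\sum_{i=1}^Nf_{(2i)}f_{(2i-1)}.$$

The first average on the right does not depend on the ordering, so it is an average of independent variables with mean one. Given the $u_i$, the terms of the second average are independent and centered.

By (C1), Bernstein's inequality applies to both averages with $B_0=K_0^2$. Hence $|G(f)-1|\le\eta/4$ except with probability $4\exp(-c_0N\eta^2)$. Passing through a net, we get $|G(f)-1|\le\eta/2$ for all unit $f\in F$, except with the probability stated in the lemma.

If all $u_i$ lie in $\mathbb U$, then (C2) gives

$$\frac1{2N}\sum_{i=1}^N[\boldsymbol\theta^\top\{\boldsymbol\mu(u_{(2i)})-\boldsymbol\mu(u_{(2i-1)})\}]^2\le\frac M{2N}\le\frac{\eta^2}{64}.$$

By the Cauchy–Schwarz inequality,

$$\big|\,\|f\|_k^2-G(f)\big|\le2\sqrt{3/2}\,\eta/8+\eta^2/64\le\eta/2.\qquad\square$$

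**Proof of Lemma 4.** Accuracy on $F$ implies that $|\langle f,f'\rangle_k-\langle f,f'\rangle|\le\eta\|f\|\|f'\|$ for all $f,f'\in F$.

(i) Let $\eta=c/4$. Let $\Gamma$ and $\hat\Gamma$ be the population and sample Gram matrices of the residuals of $(y^*,x_j^*)$ on $x_S^*$. Minimizing over the coefficients of $x_S^*$ in the accuracy inequalities gives

$$(1-\eta)\Gamma\preceq\hat\Gamma\preceq(1+\eta)\Gamma.$$

Rescale so that $\Gamma$ has unit diagonal. Corresponding entries of the two matrices then differ by at most $\eta$. If $\rho_{j|S}=0$, then $|\hat\rho_{j|S}|\le\eta/(1-\eta)\le c/3$. Otherwise $|\hat\rho_{j|S}|\ge(c-\eta)/(1+\eta)\ge3c/5$.

(ii) Let $\eta=\sqrt t/4$ and $E=\|\epsilon\|_k^2$. Then $3\sigma^2/4\le E\le5\sigma^2/4$ and $\mathrm{RSS}_k(\mathcal A)\le E$.

For $S\in\mathcal L$, every $y^*-\mathbf w^\top x_S^*$ has the form $\epsilon+h$, with $h\perp\epsilon$ and $\|h\|\ge\|h_S\|$. Moreover,

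$$\|\epsilon+h\|_k^2\ge E+(1-\eta)\|h\|^2-2\eta\sigma\|h\|\ge E+\|h\|^2/2-4\eta^2\sigma^2.$$

Therefore

$$\mathrm{RSS}_k(S)\ge E+\|h_S\|^2/2-t\sigma^2/4. \tag{12}$$

The right side of (4) is thus at least $(1+t)(E-t\sigma^2/4)\ge E$, so $\mathcal A$ satisfies (4). It is also at most $(1+t)E$. By (12), any $S$ satisfying (4) has $\|h_S\|^2\le2tE+t\sigma^2/2\le3t\sigma^2$, and hence $\Delta(S)\le3t$. □

### 5.2. Proof of Theorem 1

Write $\Lambda=\ln q+s\ell^3$. Below, $c_1,c_2,c_3$ are positive constants that depend only on $K_0$. Since $K+1\le6\ln(2/c)$, condition (5) with $C$ large gives $2K+2\le n$ and

$$Nc^2\ge\frac{nc^2}{24\ln(2/c)}\ge\frac C{24}(\Lambda+M). \tag{13}$$

Let $\Omega$ be the event that all $u_i$ lie in $\mathbb U$. Generate the draws in Algorithm 1 from independent uniform variables that are independent of the data.

Define the *oracle run* by executing Steps 1 and 2 for $m=1,\dots,s$, with the same uniform variables and with the test $|\hat\rho_{j|S}|\le c/2$ replaced by $\rho_{j|S}=0$. Comparison with an oracle version is standard; see [2]. Here we will need to control only the tests that the oracle run actually makes.

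*Step 1: Orders below $s$.* By Definition 1, the oracle run never deletes an active covariate. For $m<s$ it therefore ends with $|\mathcal P|\ge s>m$.

*Step 2: Order $s$.* Put $R_k^2=3\cdot2^{-k}/c^2$. Then $R_k\ge1$ for $k<K$, and $R_K<1$. Consider the following property of the list at the start of part (b) of round $k$:

$$\mathcal A\in\mathcal L,\qquad\Delta(S)\le R_k^2c^2\ \text{ for all }S\in\mathcal L. \tag{14}$$

It holds for $k=0$. Suppose that it holds for some $k<K$. During part (b) the list only shrinks, and it keeps $\mathcal A$.

By Lemma 2, whatever the current pool, at most $\exp(C_2R_k^2\Lambda)$ members of the list are idle. As long as the list has more than twice this many members, each draw deletes a covariate with conditional probability at least $1/2$. At most $p\le q$ draws can delete a covariate. Therefore, at the end of part (b),

$$|\mathcal L|\le2\exp(C_2R_k^2\Lambda), \tag{15}$$

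except with conditional probability at most $\Pr\{\mathrm{Bin}(4q,1/2)\le q\}\le e^{-q/2}$.

The pool and the list were reset at the start of order $s$. The current list thus depends only on blocks $1,\dots,k$ and the uniform variables, and it is independent of block $k+1$. Condition on this list. Apply Lemma 3 to block $k+1$ and to the span of $y^*,x^*_{S\cup\mathcal A}$ for each $S\in\mathcal L$, with

$$\eta^2=2^{-k-1}/16=R_k^2c^2/96.$$

The requirement on $M$ holds by (13). When (15) holds, the probability that the $u_i$ of this block lie in $\mathbb U$ and accuracy fails for some $S$ is at most

$$8\cdot9^{2s+1}\exp\{R_k^2(C_2\Lambda-c_0Nc^2/96)\}\le\exp(-c_1Nc^2).$$

Here we used (13) and $R_k\ge1$. If accuracy holds for every $S$, Lemma 4(ii) gives (14) for $k+1$.

It follows that, on $\Omega$, property (14) holds for $k=K$ outside an event of probability at most

$$K\{e^{-q/2}+\exp(-c_1Nc^2)\}.$$

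In that case $R_K<1$ and (3) force $\mathcal L=\{\mathcal A\}$. Since $\rho_{j|\mathcal A}=0$ for all $j\notin\mathcal A$, the next draw gives $\mathcal P=\mathcal A$.

*Step 3: The actual run.* The oracle run tests at most $s(K+1)\cdot4q\cdot p\le4q^4$ pairs $(j,S)$, all with $|S|\le s$. This collection is independent of block $0$. Condition on it, and apply Lemmas 3 and 4(i) with $\eta=c/4$. The probability that $\Omega$ occurs and block $0$ answers one of these tests differently from the oracle is at most

$$16q^4\,9^{2s+1}\exp(-c_0Nc^2/16)\le\exp(-c_2Nc^2).$$

If all the answers agree, induction over the operations of Algorithm 1 shows that the actual run coincides with the oracle run. Outside the exceptional event of Step 2, it then stops at $m=s$ and returns $\mathcal A$.

*Step 4: Conclusion.* We have $K\le q$ and $Nc^2\le q$. By (13), the exceptional probabilities above sum to at most $\exp(-c_3Nc^2)$ when $C$ is large. Adding $\Pr(\Omega^{\mathsf c})\le n\Pr(u\notin\mathbb U)$ and using the first inequality in (13) proves the theorem. □

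**Proof of Corollary 1.** The right side of (5) is $O\{n^{2d+\max(a,b,\omega)}(\ln n)^4\}=o(n)$. Also $nc^2/\ln(2/c)\to\infty$. Theorem 1 gives the first assertion.

For the second, add the active covariates to the regression one at a time. Each multiplies the residual variance by at most $1-c^2$, so

$$s\le c^{-2}\ln\{\mathrm{var}(y^*)/\sigma^2\}=O(n^{2d}\ln n).$$

When $d<1/4$, any $b\in(2d,1-2d)$ may be used. □

### 5.3. Proof of Theorem 2

Let $u$ be uniform on $(0,1)$, $\mathbf x\sim\mathcal N(\mathbf 0,I_p)$ and $\epsilon\sim\mathcal N(0,1)$, all independent, and let $g=0$. For $k=s,\dots,p$, let the $k$th model have $\beta_j=\sqrt2\,c$ for $j\in\{1,\dots,s-1\}\cup\{k\}$ and $\beta_j=0$ otherwise.

Conditions (C1)–(C3) hold with the stated constants. Inactive covariates have $\rho_{j|S}=0$ for every $S$. Active covariates have

$$\rho_{j|S}^2=\frac{2c^2}{1+2c^2|\mathcal A\setminus S|}\ge c^2.$$

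Each model is therefore partially faithful with gap $c$.

The Kullback–Leibler divergence between the laws of the sample under two of these models is $2nc^2$. By Fano's inequality, any rule for choosing among $r$ laws with pairwise divergences at most $I$ has average error probability at least $1-(I+\ln2)/\ln r$. Taking $r=p-s+1$ gives the bound. It tends to one when $\ln p\asymp n^a$ and $nc^2\asymp n^{1-2d}$ with $a>1-2d>0$. □

## 6. Conclusion

Under partial faithfulness with gap $c$ and conditions (C1)–(C3), sampling the conditioning sets makes $\ln p$ and $s$ enter the sufficient sample size additively, up to logarithmic factors. When $M=O(n^\omega)$ with $\omega<1-2d$, the consistency region grows from $a+b<(1-2d)/5$ to $\max(a,b)<1-2d$, and the boundary in $a$ is optimal.

The result concerns Algorithm 1, not the unmodified TPC-PR. Its pruning step may examine $\binom ps$ models, which is comparable to the worst case of TPC-PR. The proof uses the gap for inactive as well as active covariates, as assumed in [2,10]. We have not shown that the factor $\ln(2/c)$ or the restriction $b<1-2d$ is necessary.
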